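# Controlling a Markov Decision Process through a Detectable Change to One of Finitely Many Kernels: A Classification of Optimal Regret by Ordinals

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite communicating Markov decision process (MDP) changes its transition kernel, at a geometric time with mean $1/\rho$, to one of finitely many known candidates. We assume that the kernels are distinct and share a support, that the change is visible under every policy that is average-optimal before it, and that the discount horizon lies between $1/\rho$ and a fixed power of $1/\rho$. For every such model we determine, up to constants, the least regret of any controller against one that observes the mode.

When the stage cost does not depend on the mode, exactly four orders occur: $\log(1/\rho)$, $\log\log(1/\rho)$, $\log^*(1/\rho)$ and bounded. When unobserved costs may depend on the mode, the unbounded orders are compositions of $\log,\log^*,\log^{**},\dots$, and exactly one occurs for each nonzero ordinal below $\omega^\omega$. A finite recursion computes the ordinal and yields an order-optimal controller. It also gives the order of the optimal regret for adaptive control with finitely many such kernels and no change.

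## 1 Introduction

A controller that is not told when its environment changes must pay for finding out. Dahlin, Bose and Veeravalli [DBV22] measure this price by the regret against a controller that observes the current mode of an MDP. They allow one switch between two fixed policies, approximate its regret by a quickest change detection (QCD) objective, and show that state-dependent thresholds minimize the approximation. They leave the unrestricted control problem, and models with more modes, to future work. We ask how small the exact regret can be when every controller is allowed and the new kernel is only known to belong to a finite list.

Two classical theories suggest a logarithmic answer. In QCD, the detection delay grows as the logarithm of the time between false alarms [Lor71]. In adaptive control, the regret over $T$ steps is a model-dependent multiple of $\log T$ to first order [LR85, ATA89, GL97]; see [BM25] for the lower bound in communicating MDPs. That multiple can vanish, and the regret is sometimes bounded [LM14]. These results do not say what lies between bounded and logarithmic regret.

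A small example shows that something does. Suppose that two policies are equally good in the true mode and that moving between them is costly. Suppose also that each policy would be poor in some rival mode, which only the other policy can rule out. Then $n$ steps with one policy justify exponentially many steps with the other. Covering $T$ steps takes about $\log^*T$ moves, where $\log^*$ counts the logarithms needed to reach one. The moves may themselves be free in the true mode and poor in a further rival, so the construction nests.

We show that, for a detectable change, such nesting accounts for every possible order. Section 2 states the model and its assumptions, and Section 3 reduces regret to a count of mistakes. Section 4 assigns an ordinal rank to each end component of the MDP. Our main result, Theorem 1 in Section 5, expresses the order of the optimal regret through these ranks, and Theorem 3 determines which orders occur. Section 6 gives small examples. Orders strictly between bounded and logarithmic require ties among optimal pre-change policies.

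The closest work besides [DBV22] is [BLH17], which uses informative actions when a change is suspected and proposes, without analysis, an extension to several post-change models. Minimax bounds for piecewise-stationary MDPs appear in [GHV26], and logarithmic regret from passive detection in autoregressive systems appears in [MS26]. Changes that are invisible under the current policy can force polynomial regret [GM08], and we exclude them. Iterated logarithms arise as numbers of batches in bandit problems [JTX+21]. To our knowledge, no earlier work classifies the sublogarithmic orders of optimal regret.

Several of our tools are borrowed. End components [dA97] have been used for MDPs with several possible environments in [RS14, CDRS25]. Fast-growing hierarchies [Wai72] describe the running times of counter systems [KLV20]. Our controller combines hypothesis-driven experiments [Che59] with restarted sequential tests [Pag54]. All proofs are in the appendices.

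## 2 Formulating the Control Problem with Several Post-Change Modes

Let $\mathbb X$ and $\mathbb U$ be finite state and action spaces, and let $\mathcal Z=\mathbb X\times\mathbb U$ be the set of *pairs*. Mode $k\in\{0,1,\dots,K\}$ has a known kernel $P_k(\cdot\mid z)$ and a known stage cost $c_k(z)$. We call the modes $1,\dots,K$ *candidates*.

The change point satisfies $\mathbb P\{\Gamma=t\}=\rho(1-\rho)^{t-1}$ for $t\ge1$. A candidate $\Theta$ is drawn independently from a fixed prior with full support. The mode at time $t$ is $\theta_t=0$ for $t<\Gamma$, and $\theta_t=\Theta$ otherwise. Playing $Z_t=(X_t,U_t)$ costs $c_{\theta_t}(Z_t)$, and $X_{t+1}$ is drawn from $P_{\theta_t}(\cdot\mid Z_t)$.

A policy may randomize and may use all past states and actions. It receives no other information. Observed costs with finitely many values can be modeled by recording them in the state. From a fixed initial state, the objective is
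$$J(\pi)=\mathbb E\sum_{t\ge0}\gamma^t c_{\theta_t}(Z_t).$$

An *end component* is a nonempty set $C$ of pairs such that playing them never leads outside the states of $C$, and such that they connect each of these states to every other. Choosing uniformly among the available pairs of $C$ gives an irreducible Markov chain.

**Assumption 1.** The kernels are distinct. For each pair $z$, the distributions $P_k(\cdot\mid z)$ have the same support. The MDP is communicating, that is, $\mathcal Z$ is an end component.

All modes therefore have the same end components, and mode $k$ has an optimal average cost $g_k$ that does not depend on the initial state. An end component is *optimal for $k$* if uniform play in it has average cost $g_k$ in mode $k$. Define
$$S_{jk}=\{z:P_j(\cdot\mid z)\ne P_k(\cdot\mid z)\}.$$

**Assumption 2.** Every end component that is optimal for mode $0$ meets $S_{0k}$ for every candidate $k$.

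In other words, a passive detector can see the change under any average-optimal stationary pre-change policy. The candidates need not be distinguishable from one another under that policy.

## 3 Defining the Regret

Let $J_{\rm MO}$ be the least cost of a controller that also observes $\theta_t$. The optimal regret is
$$\mathcal R^\star(\rho,\gamma)=\inf_\pi J(\pi)-J_{\rm MO}\ \ge 0 .$$

For each mode fix a function $h_k$ on $\mathbb X$ such that
$$\Delta_k(x,u):=c_k(x,u)+\sum_{x'}P_k(x'\mid x,u)h_k(x')-h_k(x)-g_k\ \ge0 .$$
In a communicating MDP such a function exists, even with $\min_u\Delta_k(x,u)=0$ at every state [Put94]. Any choice with $\Delta_k\ge0$ will do.

Put $H_k=\{z:\Delta_k(z)>0\}$. A set of pairs *harms* $k$ if it meets $H_k$, and a step with $Z_t\in H_{\theta_t}$ is a *mistake*. Averaging $\Delta_k$ under uniform play shows that an end component is optimal for $k$ exactly when it does not harm $k$. Every mode has an optimal end component.

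We write $f\asymp g$ when $f/g$ lies between positive constants. These constants may depend on the model, but not on $\rho$, $\gamma$ or a time horizon.

**Lemma 1.** *Under Assumption 1,*
$$1+\mathcal R^\star(\rho,\gamma)\asymp 1+\inf_\pi\mathbb E\sum_{t\ge0}\gamma^t\mathbf 1\{Z_t\in H_{\theta_t}\}.$$

The proof also shows that running a fixed average-optimal stationary policy in each observed mode costs $J_{\rm MO}+O(1)$. A baseline of this kind, in the manner of [DBV22], therefore changes the regret only by a bounded amount.

We write $\mathbb P_k$ and $\mathbb E_k$ for the process that stays in mode $k$. For a set $B$ of pairs, $N_t(B)$ counts the times $s<t$ with $Z_s\in B$.

## 4 Ranking the End Components

### 4.1 A scale of growth rates

Let $f^m$ denote $m$-fold composition, and define
$$A_0(n)=2^n,\qquad A_{a+1}(n)=A_a^{\,n}(1).$$
An ordinal $\xi<\omega^\omega$ has a unique expression $\xi=\omega^{a_1}+\dots+\omega^{a_m}$ with integers $a_1\ge\dots\ge a_m\ge0$. Such ordinals are compared lexicographically by their lists of exponents. Set
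$$G_\xi=A_{a_1}\circ\dots\circ A_{a_m},\qquad \lambda_\xi(x)=\min\{n\ge1:G_\xi(n)\ge x\},$$
where $G_0$ is the identity. We add a largest symbol $\infty$, with $\lambda_\infty=1$ and $1+\infty=\infty$.

| $\xi$ | $0$ | $1$ | $2$ | $\omega$ | $\omega+1$ | $\omega+\omega$ | $\omega^2$ |
|---|---|---|---|---|---|---|---|
| order of $\lambda_\xi(x)$ | $x$ | $\log x$ | $\log\log x$ | $\log^*x$ | $\log\log^*x$ | $\log^*\log^*x$ | $\log^{**}x$ |

Induction gives $A_a(n+1)\ge2A_a(n)$ and $A_{a+1}(n+1)\ge2^{A_{a+1}(n)}$. Hence, for positive integers $m$ and $n$,
$$mA_a(n)\le A_a(mn),\qquad A_a(n)^2\le A_a(2n).\tag{1}$$
For fixed $M>0$ and $x\to\infty$, these inequalities give
$$\lambda_\xi(Mx)\asymp\lambda_\xi(x),\qquad \lambda_\xi(\log x)\asymp\lambda_{1+\xi}(x),\qquad \lambda_\xi(x^M)\asymp\lambda_\xi(x)\ \text{ if }\xi\ge1.\tag{2}$$
Here $1+\xi=\xi$ when $\xi\ge\omega$. Finally, $A_a$ eventually exceeds every fixed composition of lower levels and linear maps. Thus $\lambda_\eta=o(\lambda_\xi)$ whenever $\xi<\eta$.

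### 4.2 The rank

For a set $B$ of pairs, let $\operatorname{ec}(B)$ be the union of the end components inside $B$. Call $V$ *closed* if $V=\operatorname{ec}(V)$. The maximal end components of a closed set, which we call its *components*, have disjoint sets of states. Consecutive plays inside $V$ therefore stay in one component.

Fix a candidate $j$, thought of as the true one. A set of pairs *exposes* $k$ if it meets $S_{jk}$. Nothing exposes $j$. For closed $V$, define
$$\mathsf T_0V=\operatorname{ec}\Big(V\setminus\bigcup\{H_k: k\ge1,\ V\text{ does not expose }k\}\Big).$$
Thus a closed set is fixed by $\mathsf T_0$ exactly when it exposes every candidate that it harms. An end component with this property is *safe*.

Given $\mathsf T_a$, let $\mathsf T_a^\infty V$ be the set at which $V,\mathsf T_aV,\mathsf T_a^2V,\dots$ stabilizes. To obtain $\mathsf T_{a+1}V$, start from $Y=\emptyset$ and make replacements
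$$Y\leftarrow\mathsf T_a^\infty(Y\cup C),\qquad C\text{ a component of }V,\tag{3}$$
until none of them changes $Y$.

Informally, if the pairs of $V$ can be afforded $n$ times, then those of $\mathsf T_aV$ can be afforded $A_a(n)$ times. At level zero, $n$ observations make an exposed rival exponentially unlikely. At the next level, $n$ trips through $C$ allow the preceding level to be applied $n$ times.

For an end component $E$ and $\xi=\omega^{a_1}+\dots+\omega^{a_m}$, put
$$E^{(\xi)}=\mathsf T_{a_1}\cdots\mathsf T_{a_m}E .$$

**Lemma 2.** *Under Assumption 1, the following hold for each candidate $j$ and each end component $E$.*

*(a) Each $\mathsf T_a$ is well defined and monotone, and maps a closed set to a closed subset. The set $\mathsf T_{a+1}V$ is fixed by $\mathsf T_0,\dots,\mathsf T_a$. Also, $\mathsf T_{a+1}E=\mathsf T_a^\infty E$.*

*(b) The sets $E^{(\xi)}$ are nonincreasing in $\xi$. If $E$ contains a safe end component, none of them is empty. Otherwise, exactly one $\xi<\omega^\omega$ satisfies $E^{(\xi)}\neq\emptyset=E^{(\xi+1)}$.*

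The *rank* $\operatorname{rk}_j(E)$ is $\infty$ in the first case and this $\xi$ in the second. It can be computed from the supports and the sets $H_k$ and $S_{jk}$: test for a safe end component and, if there is none, enumerate ordinals until the condition holds.

## 5 The Order of the Optimal Regret

The rank measures how long a controller can remain in $E$ on a given budget of mistakes. The next two propositions make this precise. Both use only Assumption 1.

**Proposition 1.** *Let $\operatorname{rk}_j(E)\le\xi<\omega^\omega$. There is an integer $M$ with the following property. If a policy, an initial state and integers $L,R\ge1$ satisfy*
$$\max_{k\ge1}\mathbb E_kN_L(H_k)\le R,\qquad \mathbb P_j\{Z_0,\dots,Z_{L-1}\in E\}\ge\tfrac12,$$
*then $L\le G_\xi(MR)$.*

**Proposition 2.** *Let $\xi=\min_{j\ge1}\operatorname{rk}_j(E)$ and $\varepsilon>0$. There are a constant $M$ and policies $\pi_{E,L}$, $L\ge1$, that play only pairs of $E$ when started at a state of $E$, and that satisfy*
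$$\mathbb E_k\big[N_L(H_k)-N_m(H_k)\mid X_0,U_0,\dots,X_m\big]\le Me^{\varepsilon m}\lambda_\xi(L)$$
*for every candidate $k$, every $0\le m<L$ and every possible history.*

The conditional bound lets the policy tolerate $m$ misleading observations made before the change.

A *home* is a component of $\operatorname{ec}(\mathcal Z\setminus H_0)$. Define
$$\alpha=\max_{E\text{ a home}}\ \min_{j\ge1}\operatorname{rk}_j(E),\qquad \beta=\min_{j\ge1}\operatorname{rk}_j(\mathcal Z),\qquad \delta=\min\{1+\alpha,\beta\}.$$
Since the kernels are distinct, $\mathsf T_0\mathcal Z=\operatorname{ec}(\mathcal Z\setminus H_j)\ne\emptyset$. Hence $\beta\ge1$ and $\delta\ge1$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\nu\ge1$. Uniformly over $0<\rho\le1/2$ and $\rho^\nu\le1-\gamma\le\rho$,*
$$1+\mathcal R^\star(\rho,\gamma)\asymp\lambda_\delta(1/\rho).$$

The two terms in $\delta$ have different origins. For about $\log(1/\rho)$ steps after the change, leaving home is too risky because the alarm may be false. This period costs $\lambda_\alpha(\log(1/\rho))$. Afterwards the controller may use the whole MDP, but must still guard against the wrong candidates. This costs $\lambda_\beta(1/\rho)$, and it is the only cost when there is no change point.

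**Theorem 2.** *Let Assumption 1 hold, and suppose that the mode is $\Theta$ from time zero. Let $\mathcal R^\star_T$ be the least expected total cost over $T$ steps, minus that of an optimal controller that knows $\Theta$. Then $1+\mathcal R_T^\star\asymp\lambda_\beta(T)$.*

**Theorem 3.** *Among models that satisfy Assumptions 1 and 2, the following hold.*

*(a) With the same stage cost in all modes, the possible values of $\delta$ are exactly $1,2,\omega,\infty$. Those of $\beta$ are exactly $1,\omega,\infty$.*

*(b) With mode-dependent stage costs, the possible values of $\delta$, and those of $\beta$, are exactly $\infty$ and the ordinals $1\le\xi<\omega^\omega$.*

Suppose that only one end component $E$ is optimal for mode $0$. Then $E$ contains no smaller end component. If $E$ harms some candidate $j$, then $\operatorname{rk}_j(E)=0$ and $\delta=1$. Otherwise $E$ is safe for every candidate and $\delta=\infty$. This is why the intermediate orders require ties.

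## 6 Examples

In a *coin model*, the controller walks on a strongly connected directed graph by choosing outgoing edges. Loops and parallel edges are allowed, and actions are duplicated as needed to give a common action space. Each step flips a coin whose bias depends on the edge and the mode. The state consists of the current vertex and the last flip.

When the sets $H_k$ depend only on the edge, so does every set produced by our recursion. We may then compute with edges, and $\operatorname{ec}(B)$ consists of the edges on cycles in $B$.

In this section the stage cost is the last flip, so it is the same function in every mode. Take $h_k$ to be the last flip as well. The least bias in each mode is attained on a loop, so it equals $g_k$, and $H_k$ consists of the edges with a larger bias.

### 6.1 A three-armed bandit with regret of order $\log\log(1/\rho)$

There is one vertex, with loops $e_1,e_2,e_3$ and the following biases.

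| mode | $e_1$ | $e_2$ | $e_3$ |
|---|---|---|---|
| 0 | 0.1 | 0.1 | 0.9 |
| 1 | 0.5 | 0.7 | 0.5 |
| 2 | 0.5 | 0.3 | 0.7 |

The only home is $E=\{e_1,e_2\}$. For $j=2$, the loop $e_2$ is safe. For $j=1$, we have $\mathsf T_0E=\{e_1\}$ and $\mathsf T_0\{e_1\}=\emptyset$, so $\alpha=1$. Outside the home, $e_3$ is safe for $j=1$, so $\beta=\infty$. Thus $\delta=2$, although the regret would be bounded if the change time were announced.

Deleting $e_3$ gives a model with $\beta=\delta=1$.

### 6.2 Two locations with regret of order $\log^*(1/\rho)$

There are two vertices, with loops $e_1$ and $e_2$, and a move in each direction between them.

| mode | $e_1$ | $e_2$ | moves |
|---|---|---|---|
| 0 | 0.1 | 0.1 | 0.1 |
| 1 | 0.5 | 0.5 | 0.9 |
| 2 | 0.5 | 0.3 | 0.9 |
| 3 | 0.3 | 0.5 | 0.9 |

The only home is $\mathcal Z$. Candidates $2$ and $3$ have the safe loops $e_2$ and $e_1$, respectively. For $j=1$, the set $V=\mathsf T_0\mathcal Z=\{e_1,e_2\}$ is fixed by $\mathsf T_0$, so $\mathcal Z^{(\omega)}=V$. Each loop alone is erased by $\mathsf T_0$, so $\mathcal Z^{(\omega+1)}=\mathsf T_1V=\emptyset$. Thus $\alpha=\beta=\delta=\omega$.

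## 7 Conclusions

We determined the order of the optimal regret for one detectable change among finitely many communicating kernels with a common support, when the discount horizon lies between $1/\rho$ and a fixed power of it. The order depends only on which transitions are possible, which pairs distinguish which modes, and which pairs are mistakes.

Our constants depend on the model and are not sharp. The classification does not cover changes that are invisible under an optimal pre-change policy, or repeated changes. In the latter case, evidence gathered in one mode can remain useful in the next, and the rank would have to account for it.

## 8 Appendices

The letter $M$ denotes a sufficiently large integer constant, which may change from line to line. We use Ville's inequality: a nonnegative supermartingale started at one ever reaches $y$ with probability at most $1/y$.

### 8.1 Proof of Lemma 1

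For any policy, mode-observing or not, the definition of $\Delta_k$ gives
$$J(\pi)=\mathbb E\sum_t\gamma^t\big[g_{\theta_t}+\Delta_{\theta_t}(Z_t)\big]+\mathbb E\sum_t\gamma^t\big[h_{\theta_t}(X_t)-h_{\theta_t}(X_{t+1})\big].$$
On each of the two intervals where the mode is constant, summation by parts bounds the last sum in absolute value by $2\max_k\|h_k\|_\infty$.

Apply this identity first with $h_k$ chosen so that $\min_u\Delta_k(x,u)=0$. It gives $J_{\rm MO}=\mathbb E\sum_t\gamma^tg_{\theta_t}+O(1)$. Using the bias functions of fixed average-optimal policies gives the same estimate for the baseline that runs them.

For our fixed choice of $h_k$, we conclude that
$$J(\pi)-J_{\rm MO}=\mathbb E\sum_t\gamma^t\Delta_{\theta_t}(Z_t)+O(1).$$
The positive values of $\Delta_k$ lie between two positive constants, and $\mathcal R^\star\ge0$. The lemma follows. The same argument applies to a finite horizon without discounting. ∎

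### 8.2 Proof of Lemma 2

**• Step (a). The operators.** Clearly $\mathsf T_0$ is monotone and maps closed sets to closed subsets. Suppose that $\mathsf T_a$ has these properties. Then $\mathsf T_a^\infty W$ is the largest $\mathsf T_a$-fixed subset of $W$.

Every $Y$ in (3) is $\mathsf T_a$-fixed, so the replacements increase $Y$ and terminate. By monotonicity, the result is the least closed set $Y$ such that
$$\mathsf T_a^\infty(Y\cup C)\subseteq Y\quad\text{for all components }C\text{ of }V.\tag{4}$$
It is therefore independent of the order of the replacements. If $V\subseteq V'$, then $\mathsf T_{a+1}V'$ satisfies (4) for $V$, which proves monotonicity.

The set $\mathsf T_{a+1}V$ is $\mathsf T_a$-fixed. It is thus a value of $\mathsf T_a$, and by induction it is fixed by all lower operators. Finally, $E$ is its own only component, so $\mathsf T_{a+1}E=\mathsf T_a^\infty E$.

**• Step (b). Dependence on the ordinal.** Let $\xi<\eta$. After their common initial exponents, $\eta$ continues with some exponent $a$, while $\xi$ has only smaller exponents or none. The remaining operators of $\eta$ produce a subset of $E$ that is fixed by all operators below level $a$. This subset lies in the set produced by the remaining operators of $\xi$. Applying the common operators gives $E^{(\eta)}\subseteq E^{(\xi)}$.

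If the expression of $\eta$ is $\xi+\omega^{a+1}$, then step (a) gives $E^{(\eta)}=E^{(\xi+\omega^a\cdot|E|)}$. So the least ordinal with an empty set, if there is one, is a successor.

**• Step (c). Safe end components.** By step (a) and induction, a safe end component is fixed by every $\mathsf T_a$. If it lies in $E$, it lies in every $E^{(\xi)}$.

Suppose that $E$ contains none. We claim that $\mathsf T_a^\infty C=\emptyset$ for every end component $C\subseteq E$ with $|C|\le a+1$. For $a=0$, this holds because $C$ is not safe. Now let $|C|\le a+2$. The set $V=\mathsf T_{a+1}C$ is $\mathsf T_0$-fixed, so $V\ne C$. The induction hypothesis applies to all components of $V$, and (3) gives $\mathsf T_{a+1}V=\emptyset$.

Taking $C=E$ shows that some $E^{(\xi)}$ is empty. Step (b) completes the proof. ∎

### 8.3 Two probabilistic estimates

Let $\kappa\ge2$ bound all ratios $P_k(x'\mid z)/P_j(x'\mid z)$ on the common support. Choose $b\in(0,1)$ such that $\sum_{x'}\sqrt{P_j(x'\mid z)P_k(x'\mid z)}\le b$ whenever $z\in S_{jk}$. Write
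$$\ell_t^{k/j}=\prod_{s<t}\frac{P_k(X_{s+1}\mid Z_s)}{P_j(X_{s+1}\mid Z_s)}.$$

**Lemma 3.** *Let Assumption 1 hold. For all modes $j,k$, all policies, all sets $B$ of pairs, all $y\ge1$ and all real $r$,*
$$\mathbb P_k\{\exists t:\ \ell^{k/j}_t\le y,\ N_t(S_{jk})\ge r\}\le\sqrt y\,b^{r},\tag{5}$$
$$\mathbb P_k\{\exists t:\ N_t(\operatorname{ec}(B)^c)>M(N_t(B^c)+y)\}\le e^{-y}.\tag{6}$$
*Moreover, $\mathbb E_kN_t(\operatorname{ec}(B)^c)\le M(1+\mathbb E_kN_t(B^c))$. The constant $M$ depends only on the model.*

*Proof.* The process $(\ell_t^{k/j})^{-1/2}b^{-N_t(S_{jk})}$ is a $\mathbb P_k$-supermartingale. This gives (5).

For $z=(x,u)$, let $v_z=P_k(\cdot\mid z)-\mathbf 1_x$. If $\sum_z\mu(z)v_z=0$ with $\mu\ge0$, then $\mu$ is a stationary state-action measure, and its support is closed. So for $z\in B\setminus\operatorname{ec}(B)$, the vector $-v_z$ lies outside the cone generated by $\{v_{z'}:z'\in B\}$.

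Apply Farkas' lemma to each such $z$, then add and scale the resulting functions. This gives $f:\mathbb X\to\mathbb R$ with $f\cdot v_z\le0$ on $B$ and $f\cdot v_z\le-1$ on $B\setminus\operatorname{ec}(B)$. On each end component in $B$, the function $f$ is superharmonic for a finite irreducible chain, and hence constant.

Let $w\ge1$ bound the oscillation of $f$, and put $n_t=N_t(\operatorname{ec}(B)^c)$. The martingale
$$D_t=\sum_{s<t}\big[f(X_{s+1})-(P_kf)(Z_s)\big]$$
does not move during plays in $\operatorname{ec}(B)$. Also,
$$-w\le f(X_t)-f(X_0)\le D_t-n_t+(w+1)N_t(B^c).$$
Taking expectations proves the last assertion.

By Hoeffding's lemma, $\exp\{4w^{-2}(D_t-n_t/2)\}$ is a supermartingale. With probability at least $1-e^{-y}$, we therefore have $D_t\le n_t/2+w^2y/4$ for all $t$. Substituting this in the last display proves (6). ∎

### 8.4 Proof of Proposition 1

We select one trajectory that obeys two counting inequalities, and then bound its length.

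**• Step (a). Selecting the trajectory.** Fix a candidate $k$ and an integer $m\ge0$. Consider the event that some $t\le L$ has
$$N_t(S_{jk})\le m\quad\text{and}\quad N_t(H_k)>16KR(2\kappa)^m .$$
By Markov's inequality, its $\mathbb P_k$-probability is at most $(16K)^{-1}(2\kappa)^{-m}$. Changing measure at the first such $t$ multiplies this bound by at most $\kappa^m$. The union over $k$ and $m$ thus has $\mathbb P_j$-probability at most $1/8$.

Apply (6) to every $B$, with a constant $y$ such that $2^{|\mathcal Z|}e^{-y}\le1/8$. It follows that some possible trajectory stays in $E$ for $L$ steps and satisfies
$$N_t(H_k)\le16KR\,(2\kappa)^{N_t(S_{jk})},\qquad N_t(\operatorname{ec}(B)^c)\le M(1+N_t(B^c))\tag{7}$$
for all $t\le L$, all candidates $k$ and all $B$.

Fix this trajectory and put $n_t(V)=R+N_t(V^c)$. We show that there are constants $M_a$ such that
$$n_t(\mathsf T_aV)\le A_a\big(M_a\,n_t(V)\big)\quad\text{for all closed }V\subseteq E\text{ and }t\le L.\tag{8}$$

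**• Step (b). Level zero.** Let $n=n_t(V)$. If $V$ does not expose $k$, then $N_t(S_{jk})\le n$. Let $B$ be $V$ with the sets $H_k$ of these candidates removed. By (7),
$$N_t(B^c)\le n+16K^2R(2\kappa)^n .$$
Since $\mathsf T_0V=\operatorname{ec}(B)$ and $1\le R\le n$, the second inequality in (7) gives (8).

When $V=E$, the counts $N_t(E^c)$ and $N_t(S_{jk})$ for unexposed $k$ are zero. The same argument then gives
$$n_t(\mathsf T_0E)\le MR.\tag{9}$$

**• Step (c). From level $a$ to level $a+1$.** Iterate (8) at most $|E|$ times and use $A_a(n)\ge2n$. This gives $n_t(\mathsf T_a^\infty W)\le A_a^M(n_t(W))$ for every closed $W\subseteq E$ and every $t\le L$.

Let $Y=\mathsf T_{a+1}V$ and $n=n_t(V)$. The interval $[0,t)$ splits into at most $n$ runs inside $V$ and at most $n$ other steps. A run $[s,s')$ lies in one component $C$ of $V$. By (4),
$$n_{s'}(Y)\le A_a^M\big(n_{s'}(Y\cup C)\big)=A_a^M\big(n_s(Y\cup C)\big)\le A_a^M\big(n_s(Y)\big).$$
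Each other step adds at most one to the count, and so is covered by one more application of $A_a$. Since $n_0(Y)=R\le A_{a+1}(n)$,
$$n_t(Y)\le A_a^{(M+1)n}\big(A_{a+1}(n)\big)=A_{a+1}\big((M+2)n\big).$$
This proves (8).

**• Step (d). Composing the levels.** By hypothesis, $E^{(\xi+1)}=\mathsf T_{a_1}\cdots\mathsf T_{a_m}\mathsf T_0E$ is empty. Start from (9), apply (8) for each operator, and move the constants inward using (1). This gives $L\le n_L(\emptyset)\le G_\xi(MR)$. ∎

### 8.5 Proof of Proposition 2

We first build a deterministic plan for each candidate $j$, and then combine the plans into a policy.

Fix $j$. A *schedule* is a finite sequence $(C_1,C_2,\dots)$ of end components. It is *connected* if consecutive terms share a state. Let $e_k(r)$ count the terms before $C_r$ that expose $k$. The *risk* of the schedule for candidate $k$ is
$$\sum_{r:\ C_r\text{ harms }k}2^{-e_k(r)}.$$
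Inserting a term raises the risk by at most one. Deleting a term that does not expose $k$ cannot raise the risk for $k$. If $e$ terms exposing $k$ precede a schedule, its contribution to that risk is multiplied by $2^{-e}$.

**• Step (a). Schedules for one level.** We claim that for each $a$ there is a constant $M_a$ such that, for all closed $V$ and all $n\ge1$, some schedule $\sigma_a(V,n)$ of end components in $V$ has these properties:

1. It is a concatenation of at most $M_a$ connected blocks.
2. Its length is at most $M_aA_a(n)$.
3. Every pair of $\mathsf T_aV$ belongs to at least $A_a(n)$ terms.
4. Its risk is at most $M_an$ for every candidate.

For $a=0$, list each component of $V$ $n$ times, and then each component of $\mathsf T_0V$ $2^n$ times. A candidate harmed in the second part was exposed at least $n$ times in the first. All four properties hold with $M_0=2|\mathcal Z|$.

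For level $a+1$, put $m_l=A_{a+1}(l)$, so that $m_0=1$ and $m_{l+1}=A_a(m_l)$. We append one block for each strict replacement $Y\to W=\mathsf T_a^\infty(Y\cup C)$ in (3). There are at most $|\mathcal Z|$ of these.

The block has rounds $l=0,\dots,n-1$. To form round $l$, take $\sigma_a(W,m_l)$. Each of its connected blocks lies either in $C$ or in $W\setminus C\subseteq Y$. Delete those of the second kind, and insert the term $C$ before each of the others.

The concatenated rounds are connected. Their length is at most $\sum_{l<n}M_a(m_{l+1}+1)\le4M_am_n$. Since $\mathsf T_aW=W$, every pair in $W\cap C$ belongs to at least $m_{l+1}$ terms of round $l$. As $W\setminus Y\subseteq C$, properties 1–3 follow.

For property 4, consider the contribution of this block to the risk for $k$.

- Suppose that $Y$ exposes $k$. Earlier blocks then expose $k$ at least $m_n$ times, so the contribution is at most $4M_am_n2^{-m_n}\le2M_a$.
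- Suppose that $Y$ does not expose $k$. Then no deleted term does. The inserted terms contribute at most $M_an$. The other terms contribute only if $W$ harms $k$. In that case $W$, being $\mathsf T_0$-fixed, exposes $k$ at a pair of $W\cap C$. Each round $l\ge1$ is then preceded by at least $m_l$ exposing terms. These other terms therefore contribute at most $M_a+\sum_{l\ge1}M_am_l2^{-m_l}\le3M_a$.

This proves the claim.

**• Step (b). Composing the levels.** Let $n=\lambda_\xi(L)$. We construct a connected schedule in $E$ that starts with $E$, has length at least $L$, and has risk $O(n)$ for every candidate.

If $\xi=\infty$, follow $E$ by $L$ copies of a safe end component. The risk is at most $3$. If $\xi=0$, repeat $E$ $L$ times.

Otherwise, list the exponents of $\xi$ in nondecreasing order as $i_0,\dots,i_{m-1}$. Put
$$V_0=E,\quad n_0=n,\qquad V_{s+1}=\mathsf T_{i_s}V_s,\quad n_{s+1}=A_{i_s}(n_s).$$
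Concatenate the schedules $\sigma_{i_s}(V_s,n_s)$, and insert $E$ before each of their boundedly many blocks. Since $\xi\le\operatorname{rk}_j(E)$, the set $V_m=E^{(\xi)}$ is nonempty. The length is thus at least $n_m=G_\xi(n)\ge L$.

Stage $0$ has risk $O(n)$. Consider a stage $s\ge1$ and a candidate $k$ harmed by $V_s$. If $i_{s-1}=0$, then $V_{s-1}$ exposes $k$, and the preceding stage did so at least $n_{s-1}=\log_2n_s$ times. If $i_{s-1}\ge1$, then $V_s$ is $\mathsf T_0$-fixed and exposes $k$, and the preceding stage did so at least $n_s$ times. In both cases, stage $s$ contributes at most $M_{i_s}$.

**• Step (c). The policy.** Choose $\zeta\in(0,1]$ with $(\sqrt\kappa/b)^\zeta\le e^\varepsilon$. Then choose an integer $d$ with $b^{\zeta d}\le1/2$.

To *execute* a term $C_r$, play uniformly in $C_r$ until each of its pairs has been played $d$ times and the current state belongs to the next term, if there is one. In every mode, and from any point of an execution, its expected remaining duration is bounded by a constant.

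A *trial of $j$* executes the schedule of step (b) for $j$. It is aborted as soon as $\ell^{k/j}\ge2K$ for some candidate $k$, with the ratios computed from the start of the trial. The policy $\pi_{E,L}$ runs trials of $1,2,\dots,K,1,2,\dots$, moving to the next after each abort. A trial that is not aborted lasts at least $L$ steps.

**• Step (d). Counting mistakes.** Condition on a history of $m$ steps, and let the mode be $k$ from then on. Suppose that a trial of $j$ is in progress. Its current term contributes $O(1)$ expected mistakes.

If this trial starts a later term $C_r$, then at least $de_k(r)-m$ plays in $S_{jk}$ have occurred since time $m$. The ratio $\ell^{k/j}$ accumulated since time $m$ is at most $2K\kappa^m$. By (5) and the inequality $\min\{1,x\}\le x^\zeta$, this has conditional probability at most
$$\Big(\sqrt{2K\kappa^m}\;b^{\,de_k(r)-m}\Big)^\zeta\le\sqrt{2K}\,e^{\varepsilon m}\,2^{-e_k(r)} .$$
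Sum over the terms that harm $k$. The risk bound shows that the rest of this trial makes $O(e^{\varepsilon m}n)$ expected mistakes.

The case $m=0$ shows that each later trial makes $O(n)$ expected mistakes, conditionally on its start. By Ville's inequality, a fresh trial of $k$ is aborted with probability at most $1/2$. The expected number of later trials is therefore at most $2K$. ∎

### 8.6 Proofs of Theorems 1 and 2

Theorem 2 follows from the finite-horizon form of Lemma 1 and from Propositions 1 and 2 with $E=\mathcal Z$ and $L=T$, because the prior has full support.

For Theorem 1, Lemma 1 lets us count discounted mistakes.

**• Step (a). The lower bound from $\beta$.** Let $n=\lceil1/\rho\rceil$. Take any policy, and let the integer $R\ge1$ bound its expected discounted number of mistakes. For $t\le2n$, both $\gamma^t$ and $(1-\rho)^t$ are at least $4^{-3}$.

Draw $t$ uniformly from $\{1,\dots,n\}$, and draw the history up to $X_t$ from $\mathbb P_0$. This is also the law of that history when $\Gamma=t$, whichever candidate follows. The continuation of the policy is a policy started at $X_t$. Let $r$ be the value of $\sum_{k\ge1}\mathbb E_kN_n(H_k)$ for this continuation.

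Each event $\{\Gamma=t,\Theta=k\}$ with $t\le n$ has probability at least $1/(Mn)$. Hence the mean of $r$ is at most $MR$, and some continuation has $r\le MR$. If $\beta<\infty$, apply Proposition 1 to it with $E=\mathcal Z$. We obtain
$$\lambda_\beta(n)\le MR,$$
which is trivial when $\beta=\infty$.

**• Step (b). The lower bound from $\alpha$.** We show that $\lambda_{1+\alpha}(n)\le MR$. We may assume that $\alpha<\infty$, that $n$ is large and that $R\le\log n$. Put $L=\lfloor\log n/(2\log\kappa)\rfloor$.

The pre-change mistakes give $\mathbb E_0N_{2n}(H_0)\le MR$. By Lemma 3, the $\mathbb P_0$-expected number of plays outside the homes before time $2n$ is also at most $MR$.

Let $p$ be the $\mathbb P_0$-probability that the continuation in step (a) plays outside the homes during its first $L$ steps. Each time belongs to at most $L$ of the windows $[t,t+L)$, so the mean of $p$ is at most $MRL/n$. By Markov's inequality, some continuation satisfies both
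$$r\le3MR\quad\text{and}\quad p\le3MRL/n<1 .$$

Its initial state then belongs to a home $E$, and staying within the homes means staying in $E$. Under any candidate, it plays outside $E$ within $L$ steps with probability at most
$$\kappa^Lp\le3MRL/\sqrt n\le1/2 .$$
Some candidate $j$ has $\operatorname{rk}_j(E)\le\alpha$. Proposition 1 gives $\lambda_\alpha(L)\le MR$, and (2) gives the claim. Together with step (a), this proves the lower bound.

**• Step (c). An order-optimal controller.** Choose a home $E$ that attains $\alpha$. By Assumption 2, $\operatorname{ec}(E\setminus S_{0k})=\emptyset$ for every candidate $k$.

Consider any policy that plays only in $E$. By (6), it satisfies $N_m(S_{0k})\ge m/(2M)$, except with $\mathbb P_0$-probability exponentially small in $m$. Combining this with (5) gives constants $M'$ and $\varepsilon>0$, independent of the policy, such that
$$\mathbb P_0\Big\{\max_{k\ge1}\ell_m^{k/0}\ge\tfrac12\Big\}\le M'e^{-2\varepsilon m}\quad\text{for all }m\ge0.\tag{10}$$

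Use this $\varepsilon$ in Proposition 2. Put $T=1/(1-\gamma)$, and choose $L\asymp\log(1/\rho)$ with $M'e^{-2\varepsilon L}\le\rho^{\nu+1}$. The controller has three phases.

1. Play uniformly until a state of $E$ is reached.
2. Run episodes, each a fresh copy of $\pi_{E,L}$. Start a new episode whenever $\max_{k\ge1}\ell^{k/0}<1/2$, with the ratios computed within the current episode. End this phase when an episode survives $L$ steps.
3. Run $\pi_{\mathcal Z,\lceil T^2\rceil}$ for $\lceil T^2\rceil$ steps, and act arbitrarily afterwards.

**• Step (d). Its mistakes.** By Assumption 1, the first phase has bounded expected length, wherever the change falls.

The second phase makes no mistakes before $\Gamma$. Condition on $\Gamma$ and on $\Theta=k$. By (10), an episode of age $m$ is in progress at time $\Gamma$ with probability at most $M'e^{-2\varepsilon m}$. By Proposition 2, the expected number of remaining mistakes in that episode is at most
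$$\sum_{m\ge0}M'e^{-2\varepsilon m}\cdot Me^{\varepsilon m}\lambda_\alpha(L)=O(\lambda_\alpha(L)).$$
Each later episode makes $O(\lambda_\alpha(L))$ expected mistakes. It survives with probability at least $1/2$, by Ville's inequality for $\ell^{0/k}$. The expected number of later episodes is therefore at most two.

By (10) and a union bound over the starting times of episodes, the third phase begins by time $\Gamma$ with probability at most $\mathbb E[\Gamma]\,M'e^{-2\varepsilon L}\le\rho^\nu$. This event contributes at most $T\rho^\nu\le1$ discounted mistakes.

Otherwise the third phase runs entirely in mode $\Theta$. Its first $\lceil T^2\rceil$ steps make $O(\lambda_\beta(T^2))$ expected mistakes, and the remaining steps contribute at most $T\gamma^{T^2}\le1$.

By (2), the total is $O\big(\lambda_{1+\alpha}(1/\rho)+\lambda_\beta(1/\rho)\big)=O(\lambda_\delta(1/\rho))$. ∎

### 8.7 Proof of Theorem 3

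**• Step (a). Mode-independent costs.** Fix $j$ and $E$, and put $V=\mathsf T_0E$. Every end component in $V$ is optimal for $j$.

Let $W\subseteq V$ be closed, and let $k$ be a candidate that $W$ does not expose. Kernels and costs agree on $W$, so every end component in $W$ has average cost $g_j$ in mode $k$. If $g_k=g_j$, then $W$ does not harm $k$. Otherwise every end component in $W$ harms $k$. Hence $\mathsf T_0W$ is either $W$ or empty.

If $V$ is empty, the rank is $0$. If $V\ne\emptyset=\mathsf T_0V$, it is $1$. In the remaining case, $E^{(\omega)}=V\ne\emptyset$. Then either some component of $V$ is safe, or $\mathsf T_0$ erases each component and $E^{(\omega+1)}=\mathsf T_1V=\emptyset$.

Every rank is therefore $0$, $1$, $\omega$ or $\infty$. This restricts $\beta$ and $\delta$ as stated. Section 6 realizes all the listed values except $\delta=\infty$, which a coin model with a single loop and distinct biases provides. This proves part (a), and also the value $\infty$ in part (b).

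**• Step (b). Enlarging a fixed set.** We use the following fact.

> If $W$ is $\mathsf T_a$-fixed, $C$ is an end component, and $W\cup C$ exposes every candidate that $C$ harms, then $W\cup C$ is $\mathsf T_a$-fixed.

This is immediate for $a=0$. Suppose that $W$ is $\mathsf T_{a+1}$-fixed. It is then $\mathsf T_a$-fixed, and by induction so is $W\cup C$. By monotonicity, $Y=\mathsf T_{a+1}(W\cup C)$ contains $W$. Applying (4) to the component that contains $C$ gives $Y\supseteq W\cup C$.

**• Step (c). Building blocks.** A *pattern* is a strongly connected directed graph with prescribed edge sets $H_k$ and $S_{1k}$, where $S_{11}$ is empty and $S_{1k}$ is nonempty for $k\ge2$. We call the candidates $k\ge2$ *rivals*, and compute operators and ranks for $j=1$.

Take patterns $P$ and $Q$ with disjoint graphs and disjoint rivals. Join them by an edge in each direction that harms only candidate $1$ and exposes nobody. To let $Q$ *guard* $P$, create a new rival that is exposed exactly by the edges of $Q$. The edges of $P$ that harmed candidate $1$ now harm this rival instead. The operators are unchanged on subsets of $P$ and on subsets of $Q$.

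Let $Q_0$ be a single loop that harms candidate $1$. Let $Q_{a+1}$ consist of two joined copies of $Q_a$ that guard each other. The union of the two copies is $W_{a+1}:=\mathsf T_0Q_{a+1}$. We claim that
$$\mathsf T_a^\infty Q_a=\emptyset\ \ (a\ge0),\qquad \mathsf T_aW_a=\emptyset\ \text{ and }\ \mathsf T_{a-1}W_a=W_a\ \ (a\ge1).\tag{11}$$

The case $a=0$ is clear. Assume (11) at level $a$. Both components of $W_{a+1}$ are erased by $\mathsf T_a^\infty$, so $\mathsf T_{a+1}W_{a+1}=\emptyset$. By Lemma 2, $\mathsf T_{a+1}Q_{a+1}\subseteq W_{a+1}$, so $\mathsf T_{a+1}^\infty Q_{a+1}=\emptyset$.

It remains to show that $W_{a+1}$ is $\mathsf T_a$-fixed. For $a=0$, it harms only rivals and exposes all of them. For $a\ge1$, call the two copies $P$ and $P'$, and let $W\subseteq P$ be the copy of $W_a$. By step (b), $W\cup P'$ is $\mathsf T_{a-1}$-fixed. Applying (4) first to $P$ and then to $P'$ shows that $\mathsf T_aW_{a+1}$ contains $W$, and then $P'$. By symmetry it also contains $P$.

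**• Step (d). Every ordinal is a rank.** Let $P$ be a pattern of rank $\xi$, where all exponents of $\xi$ are at least $a$. Let $E$ consist of $P$ guarded by $Q_a$. We show that $E$ has rank $\xi+\omega^a$. Starting from $Q_0$, which has rank $0$, this produces every ordinal below $\omega^\omega$.

If $a=0$, then $\mathsf T_0E=P$. So $E^{(\xi+1)}=P^{(\xi)}\neq\emptyset$ and $E^{(\xi+2)}=P^{(\xi+1)}=\emptyset$.

Let $a\ge1$. By (11) and step (b), $P\cup W_a$ is $\mathsf T_{a-1}$-fixed. Hence $\mathsf T_aE\supseteq P$, and $E^{(\xi+\omega^a)}\supseteq P^{(\xi)}\ne\emptyset$.

For the reverse bound, every closed $V\subseteq P\cup Q_a$ satisfies
$$(\mathsf T_iV)\cap Q_a\subseteq\mathsf T_i(V\cap Q_a)\quad\text{for all }i\ge0.\tag{12}$$
For $i=0$, this holds because $P$ exposes no candidate that $Q_a$ harms. If it holds for $\mathsf T_i$, it holds for $\mathsf T_i^\infty$ by iteration. Then, by (4), each replacement in (3) preserves the inclusion $Y\cap Q_a\subseteq\mathsf T_{i+1}(V\cap Q_a)$. This proves (12).

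Now $\mathsf T_0E=P\cup W_a$. By (11) and (12), $\mathsf T_a\mathsf T_0E$ lies in $P$. Being $\mathsf T_0$-fixed, it lies in $\mathsf T_0P$. Therefore $E^{(\xi+\omega^a+1)}\subseteq P^{(\xi+1)}=\emptyset$.

**• Step (e). From patterns to models.** Take a pattern of rank $\xi\ge1$ from step (d). For each rival $k$, add a loop that harms every candidate except $k$. These loops harm candidate $1$, and all rivals were already exposed, so applying $\mathsf T_0$ to the whole graph gives the same set as before. The set at $\xi+1$ thus stays empty, and the set at $\xi$ stays nonempty by monotonicity. The rank for $j=1$ is still $\xi$.

Form a coin model on this graph with the following biases.

- In mode $0$, every edge has bias $1/4$.
- On an original edge, candidate $k$ has bias $3/4$ if the edge is in $S_{1k}$, and $1/2$ otherwise.
- On each added loop, the candidates have distinct biases in $(1/2,1)$.

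Set $c_0=0$ and $c_k=\mathbf 1_{H_k}$ for $k\ge1$. Assumptions 1 and 2 hold.

Every mode has a cycle of zero cost; for candidate $1$ this follows from $\xi\ge1$. So $g_k=0$, and the choice $h_k=0$ gives exactly the prescribed sets $H_k$. Each rival has rank $\infty$, because its added loop is safe for it. The only home is $\mathcal Z$. Hence $\alpha=\beta=\xi$ and $\delta=\min\{1+\xi,\xi\}=\xi$. ∎
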